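# DANTZIG'S UNIQUENESS CONDITION AT A HIGHLY DEGENERATE VERTEX

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a solution of a linear program in $n\ge2$ variables is not the only feasible point, and that any $n$ of its active constraints are linearly independent. If more than $(n-1)^2$, or at least $10^6n$, constraints are active, then the solution is unique if and only if some optimal basis has strictly positive reduced costs. The linear order is best possible, since for $n\ge3$ it is not enough that $2n-2$ constraints be active. For almost all constraint matrices $2n-1$ are enough.

---

This note asks when the uniqueness of a linear programming solution can be read from a single simplex tableau. By Dantzig's test [4], a solution is unique if the optimal reduced costs are all positive. Mangasarian [7] starts from the observation that this test is not necessary, and replaces it by exact characterizations which can be checked by a rank computation and a further linear program. A degenerate vertex, however, may have many optimal bases, and the test may fail at one of them and succeed at another. We ask whether it must succeed at *some* basis. In general it need not. We show that it must when the active constraints are in general position and sufficiently numerous, provided the feasible region is not a single point. In this setting a large amount of degeneracy makes Dantzig's condition necessary.

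There are two theorems. Theorem 1 shows that a number of active constraints linear in the dimension suffices, whatever the cost vector. Theorem 2 shows that this order is right, and finds the exact number for almost all matrices. Corollary 1 treats the dual variables and Corollary 2 gives a geometric form of the result.

The closest earlier results known to us are the following. Im and Wolkowicz [5] prove that a standard form system with a nondegenerate basic feasible solution is strictly feasible, and show by examples that the converse fails. Theorem 1 gives the converse under the hypotheses above. By Steinitz's theorem [10], an interior point of the convex hull of a set in $R^k$ is interior to the hull of at most $2k$ of its points; see [1] for a recent colourful version. Bonnice and Reay [2] reduce $2k$ to $k+1$ for sets which themselves have interior points. Corollary 2 does so for large finite sets in general position. One step of our proof refines Khovanskii's extension [6] of Nikulin's averaging method [8] to polytopes that are simple in edges; see also Timorin [11]. The dimension count in Theorem 2 is of a kind familiar from Whiteley's work [12].

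We consider the linear program
$$\text{Minimize } p^Tx\quad\text{subject to}\quad Cx\ge d,\tag{1}$$
where $x\in R^n$ and $n\ge2$. Equality constraints can be eliminated first, $n$ being then the dimension of their solution set. Let $\bar x$ solve (1), let $J=\{i\mid C_i\bar x=d_i\}$, and let $N=|J|$. Omitting components which must vanish, the set of optimal dual solutions is
$$V=\{v\in R^J\mid C_J^Tv=p,\ v\ge0\}.$$
A *Dantzig basis* is a set $B\subseteq J$ of $n$ indices such that $C_B$ is nonsingular and $p=C_B^Tv_B$ with $v_B>0$. When the slacks of $B$ are taken as the nonbasic variables, $v_B$ is the vector of reduced costs. Dantzig bases correspond to the vertices of $V$ with $n$ positive components. The other vertices of $V$ are called *degenerate*. We write $e$ for a vector of ones, and $S+j$, $S-i$ for the addition and removal of an index. Our hypotheses are:

**(H1)** Any $n$ rows of $C_J$ are linearly independent (the Haar condition).

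**(H2)** $\bar x$ is not the only feasible point of (1).

**Theorem 1** Let $\bar x$ solve (1), let (H1) and (H2) hold, and let
$$N\ \ge\ \min\{(n-1)^2+1,\ 10^6n\}.\tag{2}$$
The following are equivalent:

(i) $\bar x$ is the only solution of (1).

(ii) The system $C_J^Tv=p$, $v>0$ has a solution.

(iii) There is a Dantzig basis.

**Proof** (iii) $\Rightarrow$ (i): For feasible $x\ne\bar x$ we have $p^T(x-\bar x)=v_B^TC_B(x-\bar x)>0$.

(i) $\Rightarrow$ (ii): By [7, Theorem 2(vii)], for each $q$ there is an $\varepsilon>0$ such that $C_J^Tv=p+\varepsilon q$ has a solution $v\ge0$. Take $q=-C_J^Te$ and add $\varepsilon e$ to $v$.

(ii) $\Rightarrow$ (iii): The set $V$ is bounded. Otherwise $C_J^Tu=0$ for some nonzero $u\ge0$, which by (H1) has more than $n$ positive components. The corresponding constraints are then active at every feasible point, contrary to (H1) and (H2).

Thus $V$ is a polytope of dimension $N-n$. Suppose that all its vertices are degenerate. Then $N>n$, and we put $m=N-n-1$. We shall contradict (2).

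Steps 1 and 2 give the quadratic bound. For the linear bound, Step 3 shows that $V$ has triangular faces in proportion to its failure to be simple. Step 4 bounds the number of triangles by the sizes of certain simplex faces. Step 5 shows that these simplices would require more vanishing components than are available.

***Step 1. The faces of $V$.*** Let $S(F)$, the *support* of a face $F$, be the set of components not identically zero on $F$. Then $\dim F=|S(F)|-\operatorname{rank}C_{S(F)}$. By (H1):

- A face of dimension $k\ge1$ has a support of size $n+k$.
- Every set containing the support of an edge is the support of a face.
- The supports of two distinct vertices have a union of size at least $n+1$.

A *dart* $(v,E)$ is an edge $E$ with a chosen end $v$. Its *directions* are the $m$ indices $j\notin S(E)$. Each direction determines a polygon $F(E,j)$ with support $S(E)+j$. The second side of this polygon at $v$ has support $S(E)+j-i$ for some $i\in S(E)\setminus S(v)$. We then say that $j$ is in *class* $i$ of the dart.

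For a set $R\supseteq S(v)$ of $n$ indices, the *pencil* at $v$ with *base* $R$ consists of the edges at $v$ whose supports contain $R$. Two edges at $v$ lie in a common polygon exactly when they lie in a common pencil. The edge $E$, together with the second sides given by class $i$, forms the pencil with base $S(E)-i$. We need four facts.

(a) *Suppose that $R+j$ is the support of an edge at $v$ for each $j$ in a nonempty set $A$. Let $G$ be the face with support $R\cup A$. Then each component $f\in R\setminus S(v)$ vanishes on $G$ only at $v$. At least one such $f$ exists.*

Let $z^j$ point from $v$ along the edge with support $R+j$, scaled so that $z^j_j=1$. For $w\in G$ we have $w-v=\sum_{j\in A}w_jz^j$, because both sides are annihilated by $C_J^T$ and agree outside $R$. Each $z^j_f$ is positive. Finally $R\ne S(v)$ because $v$ is degenerate.

Define the *label* of an edge $E$ from $v$ to $y$ to be $S(E)\setminus S(y)$. It is a subset of $S(v)$ of size $n+1-|S(y)|\ge2$.

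(b) *The labels of two edges in a pencil have at most one common index. They have one if the edges are sides of a triangle.*

Let the supports be $R+j$ and $R+j'$. Two common indices would confine the supports of both far ends to a set of size $n$. In a triangle, the third side omits one index of $R+j+j'$, and this index belongs to both labels.

(c) *Let $E$ have ends $v,y$, and fix a class of $(v,E)$ and a class of $(y,E)$. Let $A$ consist of the directions $j$ in both classes for which $F(E,j)$ is a triangle. Then the face with support $S(E)\cup A$ is a simplex.*

By the formula in (a), this face lies in the simplicial cone spanned by its edges at $v$. If $i$ is the chosen class at $y$, then component $i$ is positive at $v$ and zero at the far ends of all these edges. The face is therefore the convex hull of $v$ and those ends.

(d) *The edges of a simplex face at any one of its vertices lie in one pencil. Every triangle lies in exactly one maximal simplex face. A simplex face has at most $n$ vertices.*

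Fix one edge at the vertex. Any two of the other edges there lie in a polygon, so their supports share $n$ indices and they come from the same class. This proves the first assertion, and the second follows from it and (c). By (a), each vertex of the simplex has a component vanishing there and nowhere else on the simplex. The components belonging to the vertices other than $v$ are distinct members of $S(v)$, and $|S(v)|\le n-1$.

***Step 2. The quadratic bound.*** Choose a vertex $v$ whose support has the largest size $s\le n-1$, and put $t=n+1-s\ge2$. Every label at $v$ has at least $t$ elements. By (b), a pencil at $v$ has at most $\binom s2/\binom t2$ edges. A dart at $v$ has $t$ classes, some possibly empty, and each is smaller by one than its pencil. Hence
$$m\le\frac{s(s-1)}{t-1}-t\le(n-1)(n-2)-2,$$
which says that $N\le(n-1)^2$.

By (2) we may therefore assume that $N\ge10^6n$, so that
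$$m\ge6\cdot10^5\,n.\tag{3}$$

***Step 3. An average over the polygons.*** A *flag* is a dart together with one of its directions. If there are $M$ darts, there are $Mm$ flags, and a $k$-gon accounts for $2k$ of them. A *corner* is a polygon together with one of its vertices, and it accounts for two flags.

Let $\tau$ and $\varphi$ be the fractions of flags whose polygons have three sides and at least five sides, respectively. For a dart $a$ whose classes have sizes $\pi_1m,\pi_2m,\dots$, put
$$\lambda(a)=1-\sum_i\pi_i^2 ,$$
and let $\lambda$ be the mean of $\lambda(a)$ over all darts. We claim that
$$\frac\lambda4+\frac\varphi{10}\le\frac\tau6+\frac1m.\tag{4}$$

Take a linear function with distinct values at the vertices of $V$. Call a corner *intermediate* if the function increases along one of its sides and decreases along the other. A $k$-gon has $k-2$ such corners. The fraction of all corners which are intermediate is thus at least
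$$\tfrac12-\tfrac\tau6+\tfrac\varphi{10}.\tag{5}$$

For an upper bound, fix a vertex $v$, and let $\lambda_v$ be the mean of $\lambda(a)$ over the darts at $v$. The vertex figure $\Phi$ at $v$ is a simple $m$-polytope. Its vertices are the darts at $v$ and its edges are the corners at $v$. The intermediate corners are the edges of $\Phi$ along which a certain affine function changes sign. Perturb this function, keeping its signs at the vertices, so that it is nonconstant on every edge.

At a vertex of $\Phi$ with $i$ descending edges put $z=m-2i$, and let $\langle\cdot\rangle$ denote the mean over the vertices of $\Phi$. The number of edges with a sign change is the sum of $z$ over the negative vertices. Since $\langle z\rangle=0$, this is at most half the sum of $|z|$ over all vertices. The fraction of edges with a sign change is therefore at most $\langle|z|\rangle/m$.

The number $h_i$ of vertices with $i$ descending edges satisfies
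$$h_i=h_{m-i},\qquad h_0\le h_1\le\dots\le h_{\lfloor m/2\rfloor},$$
by the Dehn–Sommerville equations and Stanley's theorem [9]; see [11] for this formulation. So the distribution of $z$ is a mixture of uniform distributions on sets $\{-k+1,-k+3,\dots,k-1\}$. On such a set the mean of $|z|$ is at most $k/2$ and the mean of $z^2$ is $(k^2-1)/3$. By the Cauchy–Schwarz inequality,
$$2\langle|z|\rangle\le\big(3\langle z^2\rangle+1\big)^{1/2}.$$

Now count the 2-faces of $\Phi$ in two ways. Counting by highest vertices, their number per vertex of $\Phi$ is $\langle\binom i2\rangle$. On the other hand, each pair of directions of a dart spans a 2-face of $\Phi$, which has at least four vertices unless the two directions are in the same class. Hence
$$\frac{m^2+\langle z^2\rangle}8-\frac m4=\Big\langle\binom i2\Big\rangle\le\frac14\binom m2+\frac1{12}\cdot\frac{m^2(1-\lambda_v)-m}2 .$$
This simplifies to $3\langle z^2\rangle+1\le(m+1)^2-m^2\lambda_v$. The fraction of intermediate corners at $v$ is consequently at most
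$$\frac1{2m}\big((m+1)^2-m^2\lambda_v\big)^{1/2}\le\frac12-\frac{\lambda_v}4+\frac1m.$$
Average over $v$, with weights proportional to the number of darts at $v$, and compare with (5). This gives (4).

***Step 4. The triangles.*** The two sides of a corner lie in one pencil, so its two flags belong to classes of the same size. Call the class, pencil, corner and flags *major* if this size exceeds $9m/10$, and *minor* if it is less than $m/10$.

A dart is *regular* if it has a major class, in which case its other classes are minor. An edge is *regular* if both its darts are. Since $\lambda(a)$ is the mean of $1-\pi_i$ over the flags of $a$, we have the following.

- At most $10\lambda Mm$ flags are not major.
- At most $10\lambda M$ darts are irregular, so at most $20\lambda M$ darts lie on irregular edges.
- At most $\lambda(a)m$ directions of a regular dart $a$ lie outside its major class.

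For a regular edge $E$, let $\Delta(E)$ be the simplex obtained in (c) from its two major classes. It contains every triangle on $E$ whose corners at both ends of $E$ are major. It is either $E$ itself or a maximal simplex face. Let $\mathcal D$ be the set of these simplices.

Call a vertex of $\Delta\in\mathcal D$ *major* if the edges of $\Delta$ at that vertex lie in a major pencil, and let $r=r(\Delta)$ be the number of major vertices. By (d), the edges joining major vertices of $\Delta$ are exactly the regular edges $E$ with $\Delta(E)=\Delta$. So $\sum_{\mathcal D}r(r-1)$ is the number of darts on regular edges, and $2\le r\le n$. Put
$$\rho=\frac1M\sum_{\mathcal D}r^2(r-1),\qquad\text{so that}\qquad 2(1-20\lambda)\le\rho\le n.\tag{6}$$
We claim that
$$\tau\le1.45\,\lambda+\frac{63\rho}m.\tag{7}$$

Charge each corner of each triangle to one of its two darts, choosing a dart whose far end has the larger support and breaking ties arbitrarily. A class of a dart receives at most $2n$ charges. To see this, let the label of the dart have size $\ell\ge2$. The second side of each charged corner has a label of size at least $\ell$ which meets that label. By (b), at most $n/(\ell-1)$ such labels pass through any one index, and $\ell n/(\ell-1)\le2n$. A dart has at most ten classes which are not minor, so it receives at most $20n$ charges from corners which are not minor.

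Call a triangle *exceptional* if one of its corners is not minor and is charged to a dart on an irregular edge. There are at most $400n\lambda M$ exceptional triangles. In any other triangle each corner is major or minor.

Give a minor flag the score 2 if its dart is regular and the score 1 otherwise. Give all other flags the score 0. The total score of the flags of a dart $a$ is at most $\frac{10}9\lambda(a)m$. For an irregular dart this holds because $1-\pi_i>9/10$ on minor flags. For a regular dart whose major class has size $\pi m$, it holds because $\lambda(a)\ge2\pi(1-\pi)\ge\frac9{10}\cdot2(1-\pi)$.

Consider a nonexceptional triangle with at most one major corner. If it has none, it has six minor flags. If it has one, it has four minor flags, and one of them lies on the regular edge to which the major corner is charged. In either case its score is at least 5. The number $T_1$ of all triangles with at most one major corner therefore satisfies
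$$T_1\le\tfrac29\lambda Mm+400n\lambda M.$$

A triangle with two or three major corners lies in a member of $\mathcal D$. Let that member have $r$ major and $s$ other vertices. It contains
$$\binom r3+\binom r2s\ \le\ 21r\binom r2+\frac1{20}\,r\binom s2$$
such triangles, as is seen by treating $s\le20r$ and $s>20r$ separately. Here $r\binom s2$ counts its triangles with exactly one major corner, and different members of $\mathcal D$ have no triangle in common. So the total number of triangles is at most $\frac{21}{20}T_1+\frac{21}2\rho M$. Multiplying by $6/(Mm)$ gives
$$\tau\le\Big(\frac75+\frac{2520n}m\Big)\lambda+\frac{63\rho}m,$$
and (7) follows from (3).

***Step 5. The quadrilaterals.*** Call a polygon *good* if it is a quadrilateral with four major corners. Let $\alpha$ be the fraction of flags whose polygons are not good. A quadrilateral which is not good has at least two nonmajor flags among its eight, so
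$$\alpha\le\tau+\varphi+40\lambda.\tag{8}$$
We claim that
$$\rho\le4n\Big(\frac1m+2\alpha+\lambda\Big).\tag{9}$$

Fix $\Delta\in\mathcal D$. In this step $w,w'$ denote major vertices of $\Delta$, and $c,c'$ denote indices outside $S(\Delta)$. By (d), $|S(\Delta)|<2n$, and the number $m'$ of indices outside $S(\Delta)$ lies between $m-n$ and $m$. Let $R_w$ be the base of the major pencil containing the edges of $\Delta$ at $w$.

Call $(w,c)$ *proper* if $R_w+c$ is the support of an edge $E_{wc}$ from $w$ to a vertex $y_{wc}$, and the dart $a_{wc}=(y_{wc},E_{wc})$ is regular. Let $k(w,c)$ be the index of the major class of this dart. It belongs to the label $S(E_{wc})\setminus S(y_{wc})$. Choose a second element $f(w,c)$ of that label, and note that $f(w,c)\in S(\Delta)$. Fact (a) gives the following.

$(*)$ *If a face is obtained from $E_{wc}$ by adding directions from the major class of $a_{wc}$, then component $f(w,c)$ vanishes on it only at $y_{wc}$.*

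Let $w\ne w'$, and let $F=F(ww',c)$. If $F$ is good, then $(w,c)$ and $(w',c)$ are proper. Moreover $k(w,c)=k(w',c)$, since both equal the index of $S(F)$ omitted by the side opposite to $ww'$. We also have a partial converse.

$(**)$ *Let $(w,c)$ and $(w',c)$ be proper, with $w\ne w'$ and $k(w,c)=k(w',c)$. Then the single index of $S(ww')\setminus R_w$ is in the major class of $a_{wc}$, and $f(w,c)\ne f(w',c)$.*

Indeed $y_{wc}\ne y_{w'c}$. Otherwise $F$ would be a triangle with major corners at $w$ and $w'$, and would lie in $\Delta$, although $c\notin S(\Delta)$. Component $k(w,c)$ vanishes at both of these vertices, so they are joined by a side of $F$ with support $S(F)-k(w,c)$. This is the first assertion, and $(*)$ gives the second.

For each $c$, choose a largest set $W_c$ of vertices $w$ for which $(w,c)$ is proper and $k(w,c)$ has a common value. Call the pairs $(w,c)$ with $w\in W_c$ *selected*. Let $g$ be their number, and let $h=rm'-g$ be the number of unselected pairs.

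For fixed $w$ and $c$, the polygon $F(ww',c)$ is good for at most $\max\{|W_c|-1,0\}$ vertices $w'$. Hence at least $(r-1)(r-|W_c|)$ ordered pairs $(w,w')$ give polygons which are not good. Summing over $c$ and $\Delta$, we obtain
$$\sum_{\mathcal D}(r-1)h\le\alpha Mm.\tag{10}$$

We now count the ordered couples of selected pairs $(w,c),(w',c')$ with $f(w,c)=f(w',c')$. Since $f$ takes fewer than $2n$ values, there are at least $g^2/(2n)$ of them. By $(**)$, a selected pair is determined by its second member and its value of $f$. The couples are of three kinds.

1. $c=c'$. Then $w=w'$, and there are $g$ such couples.

2. $c\ne c'$ and $(w',c)$ is not selected. The couple is determined by $(w',c)$ and $c'$, so there are at most $mh$ such couples.

3. $c\ne c'$ and $(w',c)$ is selected. The couple is determined by $(w,c)$ and $c'$, and we show that $c'$ is outside the major class of $a_{wc}$. Suppose that it is inside. Add to $E_{wc}$ the direction $c'$ and, if $w'\ne w$, the direction named in $(**)$. The resulting face contains $E_{w'c'}$, so $(*)$ gives $y_{w'c'}=y_{wc}$. This is impossible, because component $c$ is positive at $y_{wc}$ and zero at $y_{w'c'}$.

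It follows that
$$\frac{g^2}{2n}\le g+mh+m\sum_{(w,c)\text{ selected}}\lambda(a_{wc}).\tag{11}$$

Multiply (11) by $r-1$ and sum over $\mathcal D$. The first term on the right contributes at most $Mm$, and the second at most $\alpha Mm^2$ by (10).

For the third term, a selected pair $(w,c)$ and a vertex $w'\ne w$ determine the flag with dart $(w,ww')$ and direction $c$, and these flags are all distinct. Passing to the other side of the corner at $w$, and then to the far end of that side, is a permutation of the set of all flags. It takes the flag just described to a flag with dart $a_{wc}$. The third term therefore contributes at most $\lambda Mm^2$.

On the left, (3) gives
$$g^2\ge r^2m'^2-2rm'h\ge\tfrac12r^2m^2-2nmh.$$
Using (10) once more, we find
$$\frac{\rho Mm^2}{4n}\le Mm+(2\alpha+\lambda)Mm^2,$$
which is (9).

***Step 6. Conclusion.*** Inequalities (4) and (7) give
$$\frac\lambda{120}+\frac\varphi{10}\le\frac{10.5\rho+1}m.$$
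Since $\rho\le n$, (3) shows that $\lambda<1/40$, and so $\rho\ge1$ by (6). Using (7) and (8) we now have
$$\lambda\le1380\,\frac\rho m,\qquad\varphi\le115\,\frac\rho m,\qquad\tau\le2064\,\frac\rho m,\qquad\alpha\le58000\,\frac\rho m.$$
Substitution in (9) yields $\rho\le5\cdot10^5\,(n/m)\,\rho$. This contradicts (3). $\square$

Applying Theorem 1 to the dual of a standard form program gives the corresponding statement about multipliers.

**Corollary 1** (Uniqueness of the dual solution) Consider the problem of minimizing $c^Tz$ subject to $Az=b$, $z\ge0$, where $A$ has $n\ge2$ rows. Let $\bar u$ be a dual solution which is not the only dual feasible point. Suppose that $N$ columns have zero reduced cost at $\bar u$, that any $n$ of them are linearly independent, and that (2) holds. Then $\bar u$ is the only dual solution if and only if some optimal basic solution $z$ is nondegenerate.

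Our second theorem shows that the number of active constraints must grow linearly with $n$. Its exceptional set of matrices does not depend on the cost vector, which may thus be chosen with full knowledge of the matrix.

**Theorem 2** Let $N>n\ge2$.

(i) There is a set $\mathcal Z$ of measure zero in the space of $N\times n$ matrices with the following property. If $\bar x$ is the only solution of (1), (H2) holds and $C_J\notin\mathcal Z$, then there are at least $N-2n+2$ Dantzig bases.

(ii) There is a nonempty open set of $N\times n$ matrices $C$ satisfying (H1) with the following property. For $d=0$ and a suitable $p$, the point $\bar x=0$ is the only solution of (1), (H2) holds, and there are exactly $\max\{0,N-2n+2\}$ Dantzig bases.

**Proof** (i): Let $\mathcal Z$ consist of the matrices violating (H1), together with those whose transposes take a common value at $n$ affinely independent vectors, each having at most $n-1$ nonzero components.

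For each choice of supports, such $n$-tuples of vectors form, up to a common scale factor, a set of dimension at most $n(n-1)-1$. For each tuple, annihilating its $n-1$ independent differences imposes $n(n-1)$ independent linear conditions on the matrix. So $\mathcal Z$ is a semialgebraic set of dimension less than $Nn$, and has measure zero.

Let $C_J\notin\mathcal Z$. As in the proof of Theorem 1, $V$ is a polytope of dimension $N-n$, so it has $N-n+1$ affinely independent vertices. At most $n-1$ of these are degenerate.

(ii): Let $p^T,b_1,\dots,b_{n-1}$ be linearly independent row vectors, and put $t=N-n+1\ge2$. Let the rows of $C$ be the $b_j$ and
$$a_i=p^T-\sum_{j=1}^{n-1}\beta_{ij}b_j,\qquad i=1,\dots,t,$$
where $\beta_{ii}=0$ for $i\le\min\{t,n-1\}$ and all other $\beta_{ij}$ are positive.

In a point of $V$ the multipliers $\mu_i$ of the $a_i$ range over the unit simplex, and the multiplier of $b_j$ is $\sum_i\beta_{ij}\mu_i$. Thus $V$ is a simplex containing a positive point. Since $C$ has rank $n$, the solution $\bar x=0$ is unique. The vertex with $\mu_i=1$ is degenerate exactly when $i\le n-1$, which gives the stated count. The point defined by $p^Tx=1$ and $b_jx=0$ for all $j$ is feasible, so (H2) holds.

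For $i\le\min\{t,n-1\}$, consider the hyperplane spanned by $a_i$ and the $b_j$ with $j\ne i$. These hyperplanes contain $p^T$ and have linearly independent normals. After any small perturbation of $C$, their intersection therefore contains a vector close to $p^T$. With this vector as cost, the perturbed matrix has the same form as before, up to positive scaling of the $a_i$. It remains only to discard the closed nowhere dense set of matrices violating (H1). $\square$

**Corollary 2** Let $X$ be a finite set of at least $\min\{k^2+1,\ 10^6(k+1)\}$ points in $R^k$, no $k+1$ of them on a hyperplane. Then every interior point of the convex hull of $X$ is interior to a $k$-simplex with vertices in $X$. For $k\ge2$ the conclusion can fail when $|X|=2k$.

**Proof** Take $n=k+1$, rows $(x^T,1)$ for $x\in X$, and $d=0$. For an interior point $y$ take $p^T=(y^T,1)$. Then (H1), (H2) and statement (ii) of Theorem 1 hold at $\bar x=0$, and a Dantzig basis is the required simplex.

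For the last assertion use Theorem 2(ii) with $N=2n-2$. Since $V$ is bounded, the rows lie in an open half-space. They and $p^T$ can therefore be scaled by positive factors into a common affine hyperplane. $\square$

**Remark 1** When $N>(n-1)^2$ the proof is constructive. Take a degenerate vertex $v$ of $V$ and an edge $E$ at $v$. Step 2 shows that $E$, or one of the $m$ edges at $v$ sharing a polygon with it, leads to a vertex of larger support. An edge at $v$ can be found by linear programming. For rational data, at most $n-1$ such moves give a Dantzig basis in polynomial time.

**Remark 2** Neither hypothesis can be dropped, however large $N$ is. In both of the following examples $d=0$ and $\bar x=0$ is the only solution.

For (H1), let $n=4$ and $p^T=(0,0,0,1)$. Take the rows $(0,0,\pm1,1)$ and $(\cos\theta_i,\sin\theta_i,0,1)$, where $\theta_i=2\pi i/(N-2)$ and $N\ge5$. A Dantzig basis would have to contain the first two rows and an antipodal pair of the others, and these four rows are dependent.

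For (H2), let $n=2$ and $p^T=(1,0)$. Take the row $(1,0)$ and rows $(-1,t_i)$, with distinct nonzero $t_i$ of both signs. Then (H1) holds, but $V$ has the single vertex $(1,0,\dots,0)$.

**Remark 3** Without (H1) it is NP-complete to decide whether a unique solution has a Dantzig basis. This elementary observation is a companion of the NP-completeness of testing for a degenerate basic solution [3].

Given a strongly connected directed graph on $n$ nodes, minimize $t$ subject to $t+x_u-x_w\ge0$ for each arc $(u,w)$, with $x_1=0$. The origin is the only solution. The set $V$ consists of the nonnegative circulations of total weight one, and its vertices are supported on the directed cycles. The Dantzig bases are therefore the Hamiltonian cycles.

**Remark 4** Let $\nu(n)$ be the least number that can replace the right side of (2) in Theorem 1. For $n\ge3$ we have proved
$$2n-1\le\nu(n)\le\min\{(n-1)^2+1,\ 10^6n\}.$$
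Thus $\nu(3)=5$.

Also $\nu(4)=7$. Suppose that $N\ge n+3$ and that all vertices of $V$ are degenerate, and take a three-dimensional face of $V$. Its support has $n+3$ indices. Each of its facets is the zero set of one of these components, and by (a) so is each of its vertices of degree three. By Euler's formula, the triangular facets and the vertices of degree three number at least eight together. Hence $n\ge5$.

We expect that $\nu(n)=2n-1$ for all $n\ge3$, but have not proved this for any $n\ge5$. No attempt has been made to optimize the constant $10^6$.
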